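# A short proof and a correction of the anchor test for adjustment sets with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng et al. state that, given a cause or spouse $Q$ of a treatment $W$, a set $\mathbf Z$ of permitted covariates is an adjustment set for the outcome $Y$ exactly when $Q\perp Y\mid \mathbf Z\cup\{W\}$. Their argument rests on the generalised adjustment criterion for partial ancestral graphs. We give a proof that starts from the definition of an adjustment set and assumes no adjustment criterion. Sufficiency holds because the parents of $W$ form a clique in the moral graph. Necessity follows by changing one coefficient in a linear model. The statement as printed needs two corrections: sufficiency requires excluding the possible descendants of $W$, and necessity can fail when $Q$ is a spouse. We give counterexamples for both points and prove an exact equivalence that includes spouses.

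*Index Terms*: causal inference, covariate adjustment, hidden variables, moral graphs.

## I. Introduction

Covariate adjustment recovers a causal effect from observational data only when the covariates are well chosen. With hidden variables, conditional independences determine the causal structure only up to a partial ancestral graph (PAG). It is therefore useful to certify an adjustment set by a single independence test.

The main theorem of Cheng et al. [1, Theorem 1] proposes such a test. Let $Q$ be a parent or spouse of the treatment $W$, but not of the outcome $Y$; they call this a COSO variable. Let $\mathbf Z$ avoid $Q$ and a forbidden set. The theorem asserts that $\mathbf Z$ is an adjustment set if and only if
$$Q\perp Y\mid \mathbf Z\cup\{W\}. \tag{T}$$

**The assertion is false as printed, so it cannot be proved verbatim.** There are two problems. First, the proof in [1] takes the forbidden set to contain all possible descendants of $W$, whereas Definition 11 of [1] includes only those on possibly directed paths to $Y$. Sufficiency fails for that smaller set. Second, necessity fails for spouses under either reading. Table I shows how each part is settled here.

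**Table I. The parts of [1, Theorem 1].**

| Direction | Case | Status |
|---|---|---|
| (T) ⇒ adjustment | possible descendants of $W$ excluded | true: Theorem 1(a) |
| (T) ⇒ adjustment | only the smaller set excluded | false: Example 2 |
| adjustment ⇒ (T) | $Q\to W$ or $Q\circ\!\!\to W$, either forbidden set | true: Theorems 1(b) and 3 |
| adjustment ⇒ (T) | $Q\leftrightarrow W$, either forbidden set | false: Example 1; repaired in Theorem 2 |

The contributions are as follows.

- We give a short proof of the corrected theorem. It removes the dependence on the soundness and completeness of the generalised adjustment criterion [2]. Visible edges, amenability, definite status paths and the case analysis of colliders disappear with it.
- We use fewer hypotheses. Nothing is assumed about an edge between $Q$ and $Y$, and no causal path from $W$ to $Y$ is needed.
- We determine what (T) tests for every type of anchor: that both $\mathbf Z$ and $\mathbf Z\cup\{Q\}$ are adjustment sets.

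## II. Preliminaries and background

### A. Basic definitions and assumptions

The observed variables are $\{W,Y\}\cup\mathbf X$. A causal directed acyclic graph (DAG) $\mathcal D$ may also have hidden nodes. As in [1], there are no selection variables. The set $An(\mathbf S)$ consists of $\mathbf S$ and its ancestors in $\mathcal D$, and $\mathbf A$ is *ancestral* if $An(\mathbf A)=\mathbf A$.

**Definition 1 (Moral graph and separation [3]).** The *moral graph* of an ancestral set $\mathbf A$ is the undirected graph on $\mathbf A$ obtained by making each node, together with its parents, a clique. Nodes $V,V'$ are *d-separated* by $\mathbf S$ if deleting $\mathbf S$ disconnects them in the moral graph of $An(\{V,V'\}\cup\mathbf S)$.

This agrees with the definition by blocked paths [3].

**Definition 2 (MAG and PAG).** In the *maximal ancestral graph* (MAG) of $\mathcal D$ [4], two observed nodes are adjacent if no set of other observed nodes d-separates them. An edge has a tail at an endpoint that is an ancestor of the other endpoint in $\mathcal D$, and an arrowhead there otherwise. A *PAG* $\mathcal G$ describes a class of all MAGs with the same separations. It shows their common adjacencies and marks, with a circle wherever their marks differ. We say that $\mathcal G$ *represents* $\mathcal D$ if the MAG of $\mathcal D$ is in this class.

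The set $PossDe(W)$ consists of the nodes reachable from $W$ in $\mathcal G$ by a path with no arrowhead pointing back towards $W$. It contains every observed descendant of $W$ in every represented DAG, since consecutive observed nodes of a directed path are joined by a directed edge in the MAG.

In a *linear Gaussian model* on $\mathcal D$, each node is a linear combination of its parents plus its own independent, centred Gaussian noise of positive variance. We use two standard facts, neither of which concerns adjustment.

- **(F1)** A DAG and its MAG have the same separations among observed nodes. Every MAG is the MAG of the DAG obtained by replacing each edge $V\leftrightarrow V'$ with $V\leftarrow U\to V'$, for a new hidden node $U$ [4, Theorems 4.18 and 6.4].
- **(F2)** Every DAG has a *faithful* linear Gaussian model, one whose conditional independences are exactly the d-separations [5, Theorem 3.2].

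As in [1], the data distribution is Markov and faithful. Hence (T) is equivalent to the corresponding d-separation, and by (F1) it holds in one represented DAG if and only if it holds in all of them.

### B. Confounding adjustment

A *model* on $\mathcal D$ is a density $p=\prod_V p(v\mid pa(V))$, discrete or continuous. The density $p_w$ under $do(W=w)$ is obtained by deleting the factor of $W$ and fixing $W=w$ [6]. Under either density, the marginal on an ancestral set is the product of the factors belonging to that set.

**Definition 3 (Adjustment set).** A set $\mathbf Z\subseteq\mathbf X$ is an *adjustment set* for $(W,Y)$ in $\mathcal G$ if
$$p_w(y)=\int p(y\mid w,\mathbf z)\,p(\mathbf z)\,d\mathbf z \tag{1}$$
in every model on every represented DAG, subject to the usual overlap condition that $p(w\mid\mathbf z)>0$ whenever $p(\mathbf z)>0$.

This is the property that the criterion used in [1] characterises [2]. We work with the property directly.

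## III. Testing for adjustment sets with hidden variables

### A. Problem setting

Fix a PAG $\mathcal G$ and an *anchor* $Q\in\mathbf X$, meaning that $\mathcal G$ contains $Q\to W$, $Q\circ\!\!\to W$ or $Q\leftrightarrow W$. Every COSO variable is an anchor. By Definition 2, in every represented DAG, $Q$ is not a descendant of $W$ and no observed set d-separates $Q$ from $W$.

### B. The theorems

We begin with two elementary observations about (1). The first is the classical back-door argument [6] in moral graph form (cf. [7]).

**Lemma 1.** *Suppose $\mathbf Z\subseteq\mathbf X$ contains no descendant of $W$ in $\mathcal D$. Let $\mathbf A\supseteq\mathbf Z\cup\{W,Y\}$ be ancestral, and let $\mathcal H$ be its moral graph with $\mathbf Z\cup\{W\}$ deleted. If the component $\mathbf C$ of $Y$ in $\mathcal H$ contains no parent of $W$, then (1) holds for the models on $\mathcal D$.*

*Proof.* Fix $w,\mathbf z$ in the product over $\mathbf A$, and let $f$ be the product of the factors that have an argument in $\mathbf C$. The arguments of a factor form a clique, so $f$ depends only on $\mathbf c$. Hence $p(\mathbf c\mid w,\mathbf z)\propto f(\mathbf c)$. The factor of $W$ is not part of $f$, so also $p_w(\mathbf c\mid\mathbf z)\propto f(\mathbf c)$. Thus $p_w(y\mid\mathbf z)=p(y\mid w,\mathbf z)$. Since $W\notin An(\mathbf Z)$, we have $p_w(\mathbf z)=p(\mathbf z)$, and (1) follows. ∎

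In a linear Gaussian model, substituting every equation except that of $W$ gives
$$Y=\tau W+R,$$
where $R$ is the value $Y$ would take if $W$ were set to $0$. Neither $\tau$ nor $R$ depends on the equation of $W$.

**Lemma 2.** *If (1) holds in a linear Gaussian model, then $\operatorname{Cov}(R,W\mid\mathbf Z)=0$.*

*Proof.* The coefficient of $W$ in the regression of $R$ on $(W,\mathbf Z)$ is $a=\operatorname{Cov}(R,W\mid\mathbf Z)/\operatorname{Var}(W\mid\mathbf Z)$. The two sides of (1) have means $\tau w$ and $(\tau+a)w$, so $a=0$. ∎

**Theorem 1.** *Let $Q$ be an anchor and let $\mathbf Z\subseteq\mathbf X\setminus(\{Q\}\cup PossDe(W))$.*

*(a) If (T) holds, then $\mathbf Z$ is an adjustment set.*

*(b) If the edge between $Q$ and $W$ in $\mathcal G$ is not bi-directed, then the converse holds.*

*Proof.* (a) Take any represented DAG. No node of $\mathbf Z\cup\{Q\}$ is a descendant of $W$, so $An(\{Q,W\}\cup\mathbf Z)$ contains no child of $W$. In the moral graph of this set, the neighbours of $W$ are therefore its parents. As $\mathbf Z$ does not d-separate $Q$ from $W$, this graph connects $Q$ to some parent of $W$ (possibly $Q$ itself) while avoiding $\mathbf Z\cup\{W\}$.

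The connection persists in the graph $\mathcal H$ of Lemma 1 for the larger set $\mathbf A=An(\{Q,W,Y\}\cup\mathbf Z)$. The parents of $W$ in $\mathcal H$ form a clique, so they all lie in the component of $Q$. By (T), $Y$ lies in a different component, and Lemma 1 applies.

(b) Some MAG in the class contains $Q\to W$, so by (F1) some represented DAG does. Take a faithful linear Gaussian model on that DAG. Adding $1$ to the coefficient of $Q\to W$ gives a second model on the same DAG, in which $W$ becomes $W+Q$ while $R$ and $\mathbf Z$ are unchanged. Lemma 2, applied to both models, gives
$$\operatorname{Cov}(R,W\mid\mathbf Z)=0=\operatorname{Cov}(R,W+Q\mid\mathbf Z).$$
The variables are jointly Gaussian, so $R\perp(W,Q)\mid\mathbf Z$ in the first model. Hence $Y=\tau W+R$ is independent of $Q$ given $\mathbf Z\cup\{W\}$, and faithfulness gives (T). ∎

Part (a) also yields the uniqueness statement [1, Theorem 3] for these sets: all those passing (T) give the same value, the true causal effect.

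The main proof is now complete. The next two results cover the cases that remain. The first replaces the false claim about spouses.

**Theorem 2.** *Let $Q$ be any anchor and let $\mathbf Z$ be as in Theorem 1. Then (T) holds if and only if both $\mathbf Z$ and $\mathbf Z\cup\{Q\}$ are adjustment sets.*

*Proof.* Assume (T). In the proof of Theorem 1(a), deleting $Q$ from $\mathcal H$ leaves the component of $Y$ unchanged. So Lemma 1 applies to both sets.

Conversely, take a faithful linear Gaussian model on any represented DAG. In the identity
$$\operatorname{Cov}(R,W\mid\mathbf Z)-\operatorname{Cov}(R,W\mid\mathbf Z,Q)=\frac{\operatorname{Cov}(R,Q\mid\mathbf Z)\operatorname{Cov}(Q,W\mid\mathbf Z)}{\operatorname{Var}(Q\mid\mathbf Z)},$$
both terms on the left vanish by Lemma 2. Since $Q$ is an anchor, faithfulness gives $\operatorname{Cov}(Q,W\mid\mathbf Z)\ne0$. Thus $\operatorname{Cov}(R,Q\mid\mathbf Z)=0$ and $R\perp(W,Q)\mid\mathbf Z$. Now (T) follows as in Theorem 1(b). ∎

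The second result shows that necessity does not depend on how the forbidden set is read.

**Theorem 3.** *If $\mathcal G$ contains $Q\to W$ or $Q\circ\!\!\to W$, then every adjustment set $\mathbf Z\subseteq\mathbf X\setminus\{Q\}$ satisfies (T).*

*Proof.* Use the faithful model from Theorem 1(b). As for $Y$, write $\mathbf Z=\boldsymbol\gamma W+\mathbf Z_0$, where $\boldsymbol\gamma$ and $\mathbf Z_0$ do not depend on the equation of $W$. For $S\in\{W,\,W+Q\}$ and $t>0$, change that equation so that the treatment equals $tS$. This is again a linear Gaussian model on the same DAG, so Lemma 2 gives
$$\operatorname{Cov}(R,S\mid\mathbf Z_0+t\boldsymbol\gamma S)=0.$$
The covariance matrix of $\mathbf Z_0$ is nonsingular, because in a topological order each coordinate carries a new noise term. We may therefore let $t\to0$, which gives $\operatorname{Cov}(R,S\mid\mathbf Z_0)=0$ for both choices of $S$. Hence $R\perp(W,Q)\mid\mathbf Z_0$, and so $Y\perp Q\mid(\mathbf Z_0,W)$. Conditioning on $(\mathbf Z_0,W)$ is the same as conditioning on $(\mathbf Z,W)$, so faithfulness gives (T). ∎

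## IV. Counterexamples

### A. Necessity fails for a spouse

**Example 1.** Let $U_1,U_2$ be hidden in the DAG
$$X_1\to W\to M\to Y,\qquad W\leftarrow U_1\to Q\leftarrow U_2\to M.$$
The adjacent pairs in its MAG are $X_1W$, $WM$, $MY$, $WQ$ and $QM$. Three separations force the marks we need in every equivalent MAG.

- $X_1\perp Q$ makes $W$ a collider between $X_1$ and $Q$.
- $X_1\perp M\mid W$ forces $W\to M$. It also forces the path $\langle X_1,W,Q,M\rangle$ to be blocked at $Q$, so $Q$ is a collider on it.
- $W\perp Y\mid M$ then forces $M\to Y$.

Thus the PAG contains $Q\leftrightarrow W\to M\to Y$. As $Q$ is not adjacent to $Y$, it is a COSO variable.

The node $X_1$ is also an anchor, and $X_1\perp Y\mid W$. By Theorem 1(a), $\mathbf Z=\emptyset$ is an adjustment set. Yet (T) fails for $Q$, because $Q\leftarrow U_2\to M\to Y$ is open.

Indeed, $M$ is forbidden under either reading, so no permitted set passes the test with $Q$. The assertion of [1] therefore fails even when read as a claim about the existence of $\mathbf Z$. Its necessity argument omits the paths from $Q$ to $Y$ that avoid $W$.

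### B. Sufficiency fails for the smaller forbidden set

**Example 2.** Let all nodes be observed in the DAG
$$X_1\to Q\leftarrow X_2,\qquad Q\to W,\qquad W\to Y\leftarrow B,\qquad W\to K\leftarrow B.$$
The unshielded colliders at $Q$, $Y$ and $K$ appear in the PAG, and $X_1\perp W\mid Q$ forces $Q\to W$. As $Q$ is not adjacent to $Y$, it is a COSO variable.

Every edge at $K$ or $Y$ points into that node. So $K$ lies on no possibly directed path from $W$ to $Y$ and is not a possible descendant of $Y$. It is therefore permitted by [1, Definition 11], and also by the forbidden set of [2].

The set $\mathbf Z=\{K\}$ satisfies (T), since $W$ is a non-collider on both paths from $Q$ to $Y$. But in the linear Gaussian model with all coefficients and noise variances equal to $1$,
$$\mathbb E[Y\mid W,K]=W+\tfrac12(K-W).$$
Adjusting for $K$ gives the effect $1/2$, whereas the true effect is $1$.

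## V. Related work

The anchor test originates with Entner, Hoyer and Spirtes [8], who proved its soundness for pretreatment covariates. The closest equivalence is that of Shah, Shanmugam and Ahuja [9]. Assuming that $Y$ is the only child of $W$ and has no children, they prove that the test implies the back-door criterion for a parent or spouse anchor, and prove the converse for a parent. They note this asymmetry and the difficulty caused by M-bias, which is the mechanism behind Example 1. Passing from their result to (1) requires the soundness and completeness of a graphical criterion [6], [10].

Later work develops local searches [11], [12], removes the pretreatment assumption [13] and allows cycles [14]. A graph in which a COSO-based search misses a valid set appears in [12], adapted from [11]. The rule in [13] excludes $PossDe(W)$, as Theorem 1 does. The results of [12]–[14] also obtain validity through the generalised adjustment criterion or a back-door criterion. In the present proof, Lemmas 1 and 2 are all that is needed about adjustment.

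Theorem 2 is a PAG counterpart of a result of Huber and Kueck [15, Theorem 1], who relate the test to the joint unconfoundedness of a treatment and an instrument. Moral graphs are a standard tool in causal inference [3], [7], and Lemma 2 is the familiar omitted-variable calculation. Linear Gaussian models are also used in [2] to show that sets are invalid. What we add is their use, through the clique and coefficient arguments, to pass directly between (T) and (1).

## VI. Conclusion

For covariates that are not possible descendants of the treatment, the anchor test always certifies an adjustment set. It detects every such set not containing the anchor when the anchor is a possible parent of the treatment. For a spouse, it detects exactly those adjustment sets that remain valid when the anchor is added. These statements follow from the factorisation of a density and Gaussian conditioning, without the theory of adjustment in PAGs.

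## References

[1] D. Cheng, J. Li, L. Liu, K. Yu, T. D. Le and J. Liu, "Towards unique and unbiased causal effect estimation from data with hidden variables," arXiv:2002.10091, 2020.

[2] E. Perković, J. Textor, M. Kalisch and M. H. Maathuis, "Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs," *J. Mach. Learn. Res.*, vol. 18, 2018.

[3] S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer, "Independence properties of directed Markov fields," *Networks*, vol. 20, 1990.

[4] T. Richardson and P. Spirtes, "Ancestral graph Markov models," *Ann. Statist.*, vol. 30, 2002.

[5] P. Spirtes, C. Glymour and R. Scheines, *Causation, Prediction, and Search*, 2nd ed., MIT Press, 2000.

[6] J. Pearl, *Causality*, 2nd ed., Cambridge University Press, 2009.

[7] S. L. Lauritzen, "Causal inference from graphical models," in *Complex Stochastic Systems*, Chapman & Hall/CRC, 2001.

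[8] D. Entner, P. Hoyer and P. Spirtes, "Data-driven covariate selection for nonparametric estimation of causal effects," *AISTATS*, 2013.

[9] A. Shah, K. Shanmugam and K. Ahuja, "Finding valid adjustments under non-ignorability with minimal DAG knowledge," arXiv:2106.11560, 2021.

[10] I. Shpitser, T. VanderWeele and J. M. Robins, "On the validity of covariate adjustment for estimating causal effects," *UAI*, 2010.

[11] D. Cheng, J. Li, L. Liu, J. Zhang, J. Liu and T. D. Le, "Local search for efficient causal effect estimation," *IEEE Trans. Knowl. Data Eng.*, 2022.

[12] Z. Li, X. Guo, F. Xie, Y. Zeng, H. Zhang and Z. Geng, "Local learning for covariate selection in nonparametric causal effect estimation with latent variables," *NeurIPS*, 2025.

[13] Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang and K. Zhang, "Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions," arXiv:2605.21548, 2026.

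[14] A. L. Garcez Vicente, G. van Seeventer and S. Salehkaleybar, "Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation," arXiv:2605.06385, 2026.

[15] M. Huber and J. Kueck, "Testing the identification of causal effects in observational data," arXiv:2203.15890, 2022.
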